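# The worst-case cost of cyclic and lattice designs in variance-based sensitivity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fourier Amplitude Sensitivity Test (FAST) samples a model on a cyclic subgroup of the torus. Subgroups of higher rank and orthogonal arrays can be used instead, and we ask how many runs this may save when interferences must be excluded exactly. We consider hierarchical ANOVA models with a fixed number $N$ of harmonics per input, interactions of order at most $s$, and a growing number of inputs. For $s=1$ the saving is at most a constant factor. For $s=2$ it can already be a power of the sample size. In the worst case, the size of the best cyclic design is that of the best subgroup raised to the power $2-\Theta(1/s)$. For $N\ge4$, the same law separates subgroups from orthogonal arrays. The lower bounds are asymptotic, and the models attaining them come from a probabilistic construction.

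**Keywords:** global sensitivity analysis, Fourier amplitude sensitivity test, rank of a lattice rule, orthogonal arrays, sumsets

## 1 Introduction

FAST (see [6]) and Random Balance Design (RBD, see [15]) estimate Sobol' indices from discrete Fourier coefficients. Tissot and Prieur [16] showed that both methods apply one estimator, on a cyclic subgroup of the torus for FAST and on a randomized orthogonal array for RBD. They extended FAST to subgroups of any rank and characterized the subgroups that are free of interferences on a frequency set $K$. Their computations use cyclic groups, which they found apparently adequate and which are cheaper to search.

This paper asks what that restriction can cost. Can a subgroup of higher rank be much smaller than every cyclic one? Can an orthogonal array be much smaller than every subgroup?

Cyclic designs, also called rank-1 lattices, have been studied at length (see [10, 11, 12]). When the frequencies are not too large, $O(|K|^2)$ points suffice. Quadratic or nearly quadratic lower bounds are known for axis crosses and hyperbolic crosses [5, 10], but they apply to all designs with orthogonal Fourier columns. Random hypergraphs also lead to nearly quadratic bounds [1, 3], through a counting argument that applies to all groups alike. These results therefore do not separate the classes of designs.

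Two separations are close to our question. Bartel et al. [2] exhibit sets of fixed cardinality for which no lattice of a prescribed size works, although a small weighted design does. Such sets must contain very large frequencies. Stein [13] found a cross in dimension 10 that tiles space, but not as a lattice. To our knowledge, no gap by a power of the sample size was known for downward closed sets, in either of the two comparisons.

We prove that such gaps occur with bounded frequencies and interactions of bounded order. For interactions of order at most $s$, a cyclic design with $O(|K|^{2-1/s})$ points always exists. Conversely, some sets $K$ admit a subgroup with $O(|K|)$ points, while every cyclic design needs $|K|^{2-C/s}$ points. With at least four harmonics per input, other sets admit an orthogonal array with $O(|K|)$ rows, while every subgroup needs $|K|^{2-C/s}$ points. Smaller power gaps occur with pairwise interactions.

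Section 2 fixes the notation and recalls two results on sumsets. Section 3 reviews the designs and states the main results. The models are constructed in Section 4, and Section 5 gives an illustration in terms of tilings. The longer proofs are collected in Appendix A.

## 2 Background

### 2.1 Notation

We write $[d]=\{1,\dots,d\}$, and $\mathbf 1_{\mathfrak u}$ for the indicator vector of $\mathfrak u\subseteq[d]$. For an abelian group $H$, a subset $B\subseteq H$ and an integer $\kappa$, put
$$\kappa H=\{\kappa z : z\in H\},\qquad H[\kappa]=\{z\in H:\kappa z=0\},\qquad \kappa\cdot B=\{\kappa z: z\in B\}.$$

The *collision probability* of a random element $Z$ of a finite abelian group $H$ is $\mathrm{cp}(Z)=\sum_z\mathbb P(Z=z)^2$. It is the squared $\ell^2$ norm of the law of $Z$. For independent $Z$ and $Z'$, the inequalities of Cauchy–Schwarz and Young give
$$\mathrm{cp}(Z)\ge\frac1{|H|},\qquad \mathbb P(Z\pm Z'=z)\le\sqrt{\mathrm{cp}(Z)\,\mathrm{cp}(Z')},\qquad \mathrm{cp}(Z+Z')\le \mathrm{cp}(Z). \tag{1}$$

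### 2.2 Interference-free designs

The number of harmonics $N\ge1$ is fixed throughout. A family $\mathcal U$ of subsets of $[d]$ is *hierarchical* if it contains all singletons and is closed under taking subsets. Its *order* is the largest size of a member. It lists the ANOVA terms of the model, and its frequency set is
$$K=K(\mathcal U)=\{\mathbf k\in\{-N,\dots,N\}^d:\ \operatorname{supp}\mathbf k\in\mathcal U\}.$$
In the notation of [16], this is the union of the sets $\mathbb Z^*_{\mathfrak u}(2N+1)$ for $\mathfrak u\in\mathcal U$.

**Definition 1.** A non-empty finite set $D\subset[0,1)^d$ is *interference-free* on $K$ if
$$\sum_{\mathbf x\in D}\exp\big(2i\pi(\mathbf k-\mathbf k')\cdot\mathbf x\big)=0\qquad\text{for all distinct }\mathbf k,\mathbf k'\in K.$$

Suppose that the Fourier coefficients of the analysed function vanish outside $K$. Then such a design returns these coefficients, the variance and all Sobol' indices exactly.

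Let $n_{\rm des}$, $n_{\rm grp}$ and $n_{\rm cyc}$ be the smallest sizes of an interference-free design, subgroup of the torus and cyclic subgroup, respectively. Then
$$|K|\le n_{\rm des}\le n_{\rm grp}\le n_{\rm cyc}. \tag{2}$$

### 2.3 Two results on sumsets

Below, $A$ and $B$ are non-empty finite subsets of an abelian group. Both theorems can be found in [14, Sections 2.5 and 6.5].

**Theorem 1.** [Balog–Szemerédi–Gowers]

*i) For every $\tau>0$ there is $c>0$ with the following property. Suppose that $|A|=|B|=d$ and that $a+b$ takes at most $h$ values on a set of at least $\tau d^2$ pairs $(a,b)\in A\times B$. Then there are $A'\subseteq A$ and $B'\subseteq B$ with $|A'|,|B'|\ge cd$ and $|A'+B'|\le h^3/(cd^2)$.*

*ii) There is an absolute constant $C$ with the following property. If $L\ge2$ and $a_1+a_2=a_3+a_4$ has at least $|A|^3/L$ solutions in $A$, then some $A'\subseteq A$ satisfies $|A'|\ge L^{-C}|A|$ and $|A'+A'|\le L^C|A'|$.*

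**Theorem 2.** [Plünnecke–Ruzsa] *If $|A+B|\le L|A|$ and $t\ge1$, then some non-empty $A'\subseteq A$ satisfies $|A'+B+\dots+B|\le L^t|A'|$, where $B$ occurs $t$ times.*

## 3 Cyclic groups, subgroups and orthogonal arrays

### 3.1 Review of subgroup designs

Let $G$ be a finite subgroup of the torus and $\widehat G\simeq G$ its character group, written additively. Let $\omega_a\in\widehat G$ be the character $\mathbf x\mapsto\exp(2i\pi x_a)$. By orthogonality of characters, $G$ is interference-free if and only if
$$\mathbf k\longmapsto k_1\omega_1+\dots+k_d\omega_d\quad\text{is injective on }K. \tag{3}$$
This is criterion (22) of [16]. For a cyclic group, the $\omega_a$ are the frequencies of FAST modulo $|G|$.

The usual component-by-component argument (see [11]), with a suitable ordering of the inputs, gives the following bound.

**Proposition 1.** *If $\mathcal U$ is hierarchical of order at most $s$, then $n_{\rm cyc}\le 2s(2N)^s|K|^{2-1/s}$.*

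*Proof.* See Appendix A.1. □

### 3.2 Review of linear orthogonal arrays

From now on, $\mathbb F$ is a fixed field of characteristic $p$ with $Q\ge2N+1$ elements. We put $V=\mathbb F^r$ and $n=Q^r$, with $r\ge 2$.

**Definition 2.** A hierarchical family $\mathcal U$ is *$n$-saturated* if there are $v_1,\dots,v_d\in V$ such that every vector of $V$ has exactly one representation $\sum_a\lambda_av_a$ with $\lambda\in\mathbb F^d$ and $\operatorname{supp}\lambda\in\mathcal U$.

In this case $\sum_{\mathfrak u\in\mathcal U}(Q-1)^{|\mathfrak u|}=n$. If the order is at most $s$, it follows that
$$\Big(\frac{2N}{Q-1}\Big)^s n\le|K|\le n. \tag{4}$$
In particular, $|K|=n$ when $Q=2N+1$. The next construction is classical (see [8]).

**Lemma 1.** *An $n$-saturated family has an interference-free orthogonal array with $n$ rows, $Q$ levels and strength 2. If $Q=p$, the array can be taken to be a subgroup isomorphic to $(\mathbb Z/p\mathbb Z)^r$.*

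*Proof.* Choose bijections $\psi_a:\mathbb F\to\{0,\frac1Q,\dots,\frac{Q-1}Q\}$ and take the rows $(\psi_a(y\cdot v_a))_{a\in[d]}$ for $y\in V$. They are distinct because the $v_a$ span $V$.

Let $\mathfrak u,\mathfrak u'\in\mathcal U$. By uniqueness of representations, the $v_a$ with $a\in\mathfrak u\cup\mathfrak u'$ are linearly independent. The projection of the array on these coordinates is therefore a uniformly repeated full grid. Since $|k_a-k'_a|\le2N<Q$, the sums in Definition 1 vanish. If $Q=p$, take $\psi_a(z)=z/p$. □

The $\psi_a$ are arbitrary, so the array stays interference-free under the level permutations of RBD.

### 3.3 The three classes compared

#### 3.3.1 Main results

We begin with pairwise interactions.

**Proposition 2.** *There is $c=c(Q)>0$ such that, for every sufficiently large $n=Q^r$, some $n$-saturated family of order at most 2 satisfies*
$$n_{\rm cyc}\ge c\,\frac{n^{1+1/(6p+1)}}{\log n}.$$
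*If $p\le N$, then $n_{\rm grp}$ satisfies the same bound.*

At higher orders, a subgroup of less than nearly quadratic size can be forced to have rank close to $r$, or larger.

**Proposition 3.** *Let $0<\eta\le1/2$. There is $C=C(Q,\eta)$ such that, for every integer $s\ge C$ and every sufficiently large $n=Q^r$, some $n$-saturated family of order at most $s$ has the following property. Every interference-free subgroup $G$ with $|G|\le n^{2-C/s}$ satisfies*
$$\big|(\kappa G)[p]\big|>n^{1-\eta}\qquad\text{for }\kappa=1,\dots,N. \tag{5}$$

Both propositions are proved in Section 4.4. To summarize them, define
$$\alpha_s=\limsup\frac{\log n_{\rm cyc}}{\log n_{\rm grp}},\qquad \beta_s=\limsup\frac{\log n_{\rm grp}}{\log n_{\rm des}}.$$
The limits are taken as $|K|\to\infty$, over hierarchical families of order at most $s$ in any dimension.

**Corollary 1.** *There is $C=C(N)$ such that the following hold for all $s\ge1$.*

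*i) $1\le\alpha_s,\beta_s\le2-1/s$. In particular, $\alpha_1=\beta_1=1$.*

*ii) $\alpha_2>1$ and $\alpha_s\ge2-C/s$.*

*iii) If $N\ge2$, then $\beta_2\ge14/13$ and $\beta_s\to2$ as $s\to\infty$. If $N\ge4$, then $\beta_s\ge2-C/s$.*

*Proof.* Item i) follows from (2) and Proposition 1. The bounds $2-C/s$ are trivial for $s<C$, and $|K|\to\infty$ in the examples below by (4).

For ii), take $Q=p$ prime, so that $n_{\rm grp}\le n$ by Lemma 1. Proposition 2 gives $\alpha_2>1$. A cyclic group has $|G[p]|\le p$, so it violates (5) for large $n$.

For iii), take $Q$ a power of 2. Then $n_{\rm des}\le n$ by Lemma 1, and Proposition 2 gives $\beta_2\ge14/13$. Every finite abelian group satisfies $|H|=|H[2]|\,|2H|$. Thus (5) with $\kappa=1,2$ implies $|G|>n^{2-2\eta}$, and $\eta$ is arbitrary. If $N\ge4$ and $\eta=1/3$, then (5) with $\kappa=1,2,4$ implies $|G|>n^2$. In that case no interference-free subgroup has order at most $n^{2-C/s}$. □

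#### 3.3.2 What the bounds mean

**Remark 1.** The obstruction does not depend on the estimator. For each excluded group $G$, the proofs give $\kappa\in\{1,\dots,N\}$ and distinct non-empty $\mathfrak u,\mathfrak u'\in\mathcal U$ such that $\cos(2\pi\kappa\mathbf 1_{\mathfrak u}\cdot\mathbf x)$ and $\cos(2\pi\kappa\mathbf 1_{\mathfrak u'}\cdot\mathbf x)$ coincide on $G$. The Sobol' index $\mathrm S_{\mathfrak u}$ equals 1 for the first function and 0 for the second.

**Remark 2.** For fixed $N$ and $s$, passing from the classic FAST criterion to the modular one, as in Table 1 of [16], saves only a bounded factor. Indeed, suppose that (3) holds modulo $\ell$ with $1\le\omega_a\le\ell$. Then the integers $\mathbf k\cdot\boldsymbol\omega$ are distinct and differ by at most $2sN\ell$. The power savings above come from changing the type of design.

## 4 Construction of the models

We fix the array first. We then add interactions that it can accommodate, until every competing group suffers an interference. Throughout, $n$ is large. Implied constants may depend on the fixed parameters, but not on $n$ or on the competing group.

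### 4.1 Preliminaries

Given vectors $v_a\in V$, we call a set of inputs *dependent* if the corresponding vectors are linearly dependent.

**Lemma 2.** *Fix $s\ge2$ and $0<\theta<1$, and let $d=\lceil n^\theta\rceil$. For large $n$ there are pairwise linearly independent vectors $v_1,\dots,v_d\in V$ such that*

*i) the entries of a uniform element of $[d]^{2s}$ form a dependent set with probability $O(1/n)$;*

*ii) if $\theta=1/m$ for an integer $m\le s$, no set of fewer than $m$ inputs is dependent.*

*Proof.* Choose a uniformly random sequence of $d$ distinct one-dimensional subspaces, and a generator of each. There are $(n-1)/(Q-1)$ such subspaces, and the span of $2s$ vectors contains at most $Q^{2s}$ of them. So a fixed set of at most $2s$ inputs is dependent with probability $O(1/n)$. By Markov's inequality, i) holds with probability at least $1/2$. Item ii) fails with probability $O(d^{m-1}/n)=o(1)$. □

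Fix such vectors. Let $\Omega\subset[d]^s$ be the set of tuples with distinct entries and $P$ its uniform probability measure. Write $[x]$ for the set of entries of $x$.

Two tuples $x,y$ are *in conflict* if $[x]\cup[y]$ is dependent. Put $v_\lambda(x)=\sum_{l=1}^s\lambda_lv_{x_l}$ for $\lambda\in\mathbb F^s$. A conflict then gives a relation
$$v_\lambda(x)=v_{\lambda'}(y),\qquad(\lambda,\lambda')\ne(0,0). \tag{6}$$
In the situation of Lemma 2 ii), it can be chosen with $|\operatorname{supp}\lambda|+|\operatorname{supp}\lambda'|\ge m$.

For $I\subseteq\Omega$, let $B(I)$ be the set of tuples $x$ such that $x$ is in conflict with a member of $I$, or $[x]\cup\{a\}$ is dependent for some $a\in[d]$. We call $I$ *sound* if $I\cap B(I)=\emptyset$. By Lemma 2 i) and a union bound over $a$, there is a constant $C_1\ge1$ such that
$$(P\otimes P)(x\text{ and }y\text{ are in conflict})\le \frac{C_1}n,\qquad P(B(\emptyset))\le \frac{C_1d}n. \tag{7}$$

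**Lemma 3.** *If $I$ is sound, then all sets $[x]$ with $x\in I$ belong to one $n$-saturated family of order at most $s$, on a possibly larger set of inputs.*

*Proof.* Take the empty set, the singletons, and all subsets of the sets $[x]$. No union of two of these is dependent. For each one-dimensional subspace of $V$ that lies in none of their spans, add a new input whose vector generates it, together with its singleton. Every vector now has a representation. It is unique, because unions of two members are still not dependent. □

### 4.2 Selection of the interactions

A *labelling* is a map $g$ from $[d]$ to a finite abelian group $H$. We write $g(\mathfrak u)=\sum_{a\in\mathfrak u}g(a)$. There are at most $n^4$ isomorphism types of abelian groups of order at most $n^2$. Taking one group of each type, the logarithm of the number of labellings with $|H|\le n^2$ is $O(d\log n)$.

Two distinct tuples $x,y\in\Omega$ are *$g$-adjacent* if they are not in conflict and $g(\mathfrak u)=g(\mathfrak u')$ for some distinct non-empty sets $\mathfrak u\subseteq[x]$ and $\mathfrak u'\subseteq[y]$. Such a pair is harmless for the array, but creates an interference for $g$.

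**Definition 3.** A subset of $\Omega$ is *good* for $g$ if at least half of its ordered pairs are $g$-adjacent. The labelling $g$ is *$(\rho,h)$-exposed* if there are disjoint good sets, each of probability at least $1/h$, whose union has probability at least $\rho$.

The next proposition defeats many exposed labellings at once. A union bound over labellings is also used in [1, 3]. The new constraint here is that the selected interactions must avoid all conflicts with one another.

**Proposition 4.** *There is $c_1>0$, depending only on $C_1$, with the following property. Let $0<\rho\le1$ and $n\le h\le|\Omega|$. Let $I$ be sound with $P(B(I))\le\rho/128$. Let $\mathcal F$ be a non-empty family of $(\rho,h)$-exposed labellings such that*
$$\log(2|\mathcal F|)\le c_1\rho^5\,n^2/h. \tag{8}$$
*Then $I$ is contained in a sound set $I'$ with $P(B(I'))\le\rho/32$ that contains a $g$-adjacent pair for every $g\in\mathcal F$.*

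*Proof.* See Appendix A.2. □

### 4.3 Exposed labellings

A labelling in a small group has many pairs of tuples with equal sums. We must show that conflicts cannot account for most of these pairs. The reason is that multiplication by $p$ annihilates $V$, but does not annihilate the competing group.

**Lemma 4.** *There is $C_0=C_0(p)\ge1$ with the following property. Let $H$ be a finite abelian group, $Z=(Z_H,Z_V)$ a random element of $H\times V$, and $Z'$ an independent copy. If $L\ge2$ and $\mathrm{cp}(Z)\le L\,\mathrm{cp}(Z+Z')$, then*
$$\mathrm{cp}(Z)\le L^{C_0}\,\mathrm{cp}(Z_V)\,\mathrm{cp}(pZ_H).$$

*Proof.* See Appendix A.3. □

The proof combines two known ideas. One is the passage from measures to sets used by Bourgain and Gamburd [4]. The other is the use of dilates to control a reduction modulo a prime, as in Green, Manners and Tao [7].

**Proposition 5.** *Let $s=2$, $\theta=6p/(6p+1)$ and $h=c\,n^{1+1/(6p+1)}/\log n$, with $c>0$ fixed. For large $n$, a labelling $g$ is $(1/4,4h)$-exposed whenever $|H|\le h$, $g$ is injective, and $pg$ is at most $p$-to-one.*

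*Proof.* See Appendix A.4. □

For higher orders, fix $0<\eta\le1/2$ and an integer $m\ge4$. Put
$$\gamma=\frac{\eta}{4C_0+50},\quad M=\Big\lceil\frac5\gamma\Big\rceil,\quad s=2mQ^M,\quad\theta=\frac1m,\quad h=n^{2-2/m},\quad L=n^\gamma. \tag{9}$$
Neither $\gamma$ nor $M$ depends on $m$. This is what makes the loss in the exponent $O(1/s)$.

**Proposition 6.** *With the parameters (9) and $n$ large, every labelling with $|H|\le h$ and $|H[p]|\le n^{1-\eta}$ is $(1/2,\,4h)$-exposed or $(1/(4L),\,4hn^{-\eta/8})$-exposed.*

*Proof.* See Appendix A.5. □

### 4.4 Application to the main results

*Proof of Proposition 2.* Apply Proposition 4 with $I=\emptyset$ and parameters $(1/4,4h)$ to the labellings of Proposition 5. For large $n$ we have $n\le4h\le|\Omega|$, and $P(B(\emptyset))\to0$ by (7). Since $n^2/h=n^\theta(\log n)/c$, condition (8) holds if $c$ is small enough. Complete the resulting sound set by Lemma 3. Here and below, a selection step is skipped if its family of labellings is empty.

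Suppose that $G$ is interference-free with $|G|\le h$, and put $g(a)=\omega_a$ for $a\in[d]$. By (3), $g$ is injective. If $G$ is cyclic, then $pg$ is at most $p$-to-one. If $p\le N$, then $pg$ is injective by (3). In both cases the selection gives $g(\mathfrak u)=g(\mathfrak u')$ for two distinct members of the family. This contradicts (3). □

*Proof of Proposition 3.* Take $C=8Q^M$. For a prescribed order $s'\ge C$, use (9) with $m=\lfloor s'/(2Q^M)\rfloor$. Then $m\ge4$, $s\le s'$ and $h\ge n^{2-C/s'}$.

We apply Proposition 4 twice. First we start from $I=\emptyset$ and treat the labellings of the second kind in Proposition 6. We have $n\le4hn^{-\eta/8}\le|\Omega|$ and $P(B(\emptyset))=o(1/L)$. Since $5\gamma<\eta/8$, the right-hand side of (8) is at least a constant times $n^{2/m}$. The left-hand side is $O(n^{1/m}\log n)$, so (8) holds.

The resulting set $I'$ has $P(B(I'))\le1/(128L)\le1/256$. We can therefore start from $I'$ and treat the labellings of the first kind, for which (8) holds in the same way. Complete the final set by Lemma 3.

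Let $G$ be interference-free with $|G|\le h$, and suppose that (5) fails for some $\kappa$. Then the labelling $g(a)=\kappa\omega_a$, with values in $\kappa\widehat G$, has been treated. So two distinct frequencies $\kappa\mathbf 1_{\mathfrak u}$ and $\kappa\mathbf 1_{\mathfrak u'}$ of $K$ have the same image in (3), a contradiction. □

## 5 A geometric illustration

The field with nine elements, which underlies Stein's example [13], turns Proposition 3 into a statement on tilings.

**Corollary 2.** *Let $N=4$ and $\varepsilon>0$. There are hierarchical families of bounded order, with $|K|$ arbitrarily large, such that*

*i) $K$ tiles $\mathbb Z^d$ by translations and has an interference-free design with exactly $|K|$ points;*

*ii) every packing of translates of $K$ by a sublattice of $\mathbb Z^d$ has density at most $|K|^{-1+\varepsilon}$.*

*Proof.* Apply Proposition 3 with $Q=9$, choosing $\eta\le\varepsilon/2$ and then $s$ with $C/s\le\varepsilon$. By (4) we have $|K|=n$, and Lemma 1 provides the design.

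Let $\iota:\mathbb Z\to\mathbb F$ be 9-periodic and bijective on a period. Put $\mathcal C=\{\mathbf z\in\mathbb Z^d:\sum_a\iota(z_a)v_a=0\}$. For fixed $\mathbf w\in\mathbb Z^d$, the formula $\lambda_a=\iota(w_a)-\iota(w_a-k_a)$ defines a support-preserving bijection from $\{-4,\dots,4\}^d$ to $\mathbb F^d$. We have $\mathbf w-\mathbf k\in\mathcal C$ if and only if $\sum_a\lambda_av_a=\sum_a\iota(w_a)v_a$. By saturation, this holds for exactly one $\mathbf k\in K$. So $K+\mathcal C$ is a tiling.

A sublattice of finite index packs $K$ if and only if its annihilator $G$ in the torus satisfies (3). The density is then $|K|/|G|$. Either $|G|>n^{2-C/s}$, or (5) gives $|G|\ge|G[3]|\,|(3G)[3]|>n^{2-2\eta}$. □

By Proposition 1, the exponent $-1+\varepsilon$ cannot be replaced by $-1$.

## 6 Conclusions

We compared cyclic groups, subgroups and orthogonal arrays as interference-free designs for hierarchical models with $N$ harmonics per input. For additive models, cyclic groups are optimal up to a constant factor. This fails once pairwise interactions are allowed. For interactions of order at most $s$, the worst-case exponent is $2-\Theta(1/s)$ between cyclic groups and subgroups. The same holds between subgroups and orthogonal arrays when $N\ge4$.

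The models are not explicit, have many inputs, and are adapted to a given array. The lower bounds do not cover the complete family of all interactions up to a given order. Nor do they apply to methods that give up exact orthogonality by using other sampling sets, such as unions of lattices [9]. The exact values of $\alpha_s$ and $\beta_s$ for $s\ge2$ remain open, as does the question whether $\beta_s>1$ when $N=1$.

## A Proofs of the propositions

### A.1 Proof of Proposition 1

Consider $t$ inputs and the members of $\mathcal U$ contained in them. Some input lies in at most
$$\min(s|\mathcal U|/t,\ t^{s-1})\le s|K|^{1-1/s}$$
of these members. Put this input last and repeat with the others. In the resulting order, each input is the last element of at most $D=\lfloor s|K|^{1-1/s}\rfloor$ members.

Let $J=D(2N)^s|K|$, and take a prime $\ell$ with $J<\ell\le2J$. We choose $\omega_1,\omega_2,\dots$ modulo $\ell$ successively. Consider a difference $\mathbf k-\mathbf k'$ of elements of $K$ whose last non-zero coordinate is $a$. By hierarchy, we may set the common coordinates after $a$ to zero. Then $a$ is the last element of one of the two supports. Up to sign, there are therefore at most $J$ such differences. Since $\ell>2N$, each excludes exactly one value of $\omega_a$, so some value remains. □

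### A.2 Proof of Proposition 4

*First part (regular subgraphs).* Put $k=\lfloor|\Omega|/h\rfloor$, $\Delta=k/|\Omega|$ and $\sigma=\rho/4$. Then $1/(2h)\le\Delta\le1/h$.

Fix $g\in\mathcal F$. Each good set in Definition 3 has some size $w\ge k$ and contains at least $w^2/4$ unordered adjacent pairs. Greedy edge colouring splits these pairs into $2w$ matchings, some possibly empty. The $k$ largest matchings contain at least $kw/8$ pairs.

Keep only these pairs, in every good set. We obtain a graph on $\Omega$ whose edges are $g$-adjacent pairs and whose neighbourhoods $E_g(x)$ satisfy
$$P(E_g(x))\le\Delta\ \text{ for all }x,\qquad \mathbb E_x\,P(E_g(x))\ge\sigma\Delta. \tag{A.1}$$

*Second part (random selection).* Let $b(x)$ be the set of tuples in conflict with $x$. Put
$$\delta=\frac{128C_1}{\rho n},\qquad T=\Big\lfloor\frac{\sigma}{16\delta}\Big\rfloor,\qquad B_0=B(I)\cup\{x:P(b(x))>\delta\}.$$
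By (7) and Markov's inequality, $P(B_0)\le\sigma/16$. Since $h\ge n$, we also have $T\Delta\le T\delta\le\sigma/16$.

Draw independent uniform tuples $x^{(1)},\dots,x^{(T)}$. If $x^{(t)}\notin B_{t-1}$, accept it and set $B_t=B_{t-1}\cup b(x^{(t)})$. Otherwise set $B_t=B_{t-1}$. Let $I'$ consist of $I$ and the accepted tuples. Then $I'$ is sound, $B(I')\subseteq B_T$, and $P(B_t)\le\sigma/8=\rho/32$ for all $t$.

*Third part (probability of missing a labelling).* Fix $g$. Let $R_t$ be the set of tuples outside $B_t$ that are neighbours, in the graph above, of a tuple accepted by time $t$. Put $Y_t=P(R_t)$, so that $Y_0=0$ and $Y_t\le T\Delta\le\sigma/16$.

Call step $t$ a *success* if $x^{(t)}\in R_{t-1}$. A success puts a $g$-adjacent pair in $I'$. With $\tau_t=(T-t)/2$, define
$$W_t=\mathbf 1_{\{\text{no success up to time }t\}}\exp(-\tau_tY_t).$$
Then $W_0=1$, and $\mathbb E W_T$ is the probability of no success.

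Condition on the first $t-1$ steps, and write $B,R,Y$ for $B_{t-1},R_{t-1},Y_{t-1}$. For $x\notin B\cup R$, put
$$y_+(x)=P\big(E_g(x)\setminus(B\cup R)\big),\qquad y_-(x)=P\big(R\cap b(x)\big),$$
and let both functions vanish on $B\cup R$. The sets $E_g(x)$ and $b(x)$ are disjoint. Hence, if step $t$ is not a success,
$$Y_t=Y+y_+(x^{(t)})-y_-(x^{(t)}).$$
We have $y_+\le\Delta$ and $y_-\le\delta$. By (A.1), and because $R$ is disjoint from $B_0$,
$$\mathbb Ey_+\ge\sigma\Delta-2\Delta P(B\cup R)\ge\sigma\Delta/2,\qquad \mathbb Ey_-\le\delta Y.$$

For $u,u'\in[0,1]$ we have $e^{u'-u}\le1-u/2+2u'$. Since $2\tau_t\delta\le1/16$, this gives
$$\mathbb E[W_t\mid\text{past}]\le W_{t-1}\,e^{Y/2}\Big(1-Y-\frac{\tau_t\sigma\Delta}4+2\tau_t\delta Y\Big)\le W_{t-1}\,e^{-\tau_t\sigma\Delta/4}.$$
The probability of no success is therefore at most $\exp(-T(T-1)\sigma\Delta/16)$.

Take $c_1=2^{-36}C_1^{-2}$. By (8) and $h\ge n$, we have $\rho^2n\ge(\log2)/c_1$. Hence $T\ge2$ and $T\ge\rho^2n/(2^{14}C_1)$, so that
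$$T(T-1)\sigma\Delta/16\ge c_1\rho^5n^2/h\ge\log(2|\mathcal F|).$$
With probability at least $1/2$, every $g\in\mathcal F$ has a success. □

### A.3 Proof of Lemma 4

In this proof, implied constants depend only on $p$, and $\|\cdot\|$ is the $\ell^2$ norm. Let $\mu$ be the law of $Z$, $c=\|\mu\|^2$ and $R=64L$. Let $\mu_A$ be the restriction of $\mu$ to
$$A=\{z:\ c/R\le\mu(z)\le Rc\}.$$
The part of $\mu$ above $Rc$ has mass at most $1/R$. The part below $c/R$ has squared norm at most $c/R$. Young's inequality therefore gives
$$\|\mu*\mu-\mu_A*\mu_A\|\le2\big(\sqrt c/R+\sqrt{c/R}\big)\le\tfrac12\sqrt{c/L}.$$
As $\|\mu*\mu\|^2\ge c/L$, we obtain $\|\mu_A*\mu_A\|^2\ge c/(4L)$.

So $a_1+a_2=a_3+a_4$ has at least $c^{-3}/(4LR^4)$ solutions in $A$. The number of solutions is at most $|A|^3$, and $|A|\le R/c$. Thus $|A|\ge L^{-O(1)}/c$, and there are at least $L^{-O(1)}|A|^3$ solutions.

Theorem 1 ii) gives $B\subseteq A$ with $\mu(B)\ge L^{-O(1)}$ and $|B+B|\le L^{O(1)}|B|$. The set $B+p\cdot B$ lies in the $(p+1)$-fold sumset of $B$, so Theorem 2 gives
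$$|B+p\cdot B|\le L^{O(1)}/c.$$

Let $B_V$ be the projection of $B$ on $V$. Since $p\cdot B\subseteq H\times\{0\}$, we have $|B+p\cdot B|\ge|B_V|\,|p\cdot B|$. By the Cauchy–Schwarz inequality,
$$\mu(B)^2\le|B_V|\,\mathrm{cp}(Z_V),\qquad\mu(B)^2\le|p\cdot B|\,\mathrm{cp}(pZ_H).$$
Multiplying these two inequalities and using the previous bounds proves the lemma. □

### A.4 Proof of Proposition 5

Suppose that $g$ is not $(1/4,4h)$-exposed. Consider the fibres in $\Omega$ of $\varphi(x)=g(x_1)+g(x_2)$. Those of probability less than $1/(4h)$ have total probability at most $1/4$. So the remaining fibres that are not good have total probability at least $1/2$.

Such a fibre has size $w\ge|\Omega|/(4h)$, which tends to infinity. Only $2w$ of its ordered pairs have $[x]=[y]$, and every other non-adjacent pair is in conflict. Hence at least $w^2/3$ pairs are in conflict.

One relation (6) then holds for at least $w^2/(3Q^4)$ pairs. By symmetry we may assume that $\lambda\neq0$. Fixing a suitable $y$, we see that $v_\lambda$ is constant on at least $w/(3Q^4)$ elements of the fibre.

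There are fewer than $Q^2$ choices of $\lambda$. So there are a single $\lambda\ne0$ and a set $\Gamma\subseteq\Omega$ with $P(\Gamma)\ge1/(6Q^6)$ on which $v_\lambda$ is a function of $\varphi$. The pair $(\varphi,v_\lambda)$ takes at most $h$ values on $\Gamma$. Exchanging the coordinates if necessary, assume that $\lambda_1\ne0$.

The sets
$$A=\{(g(a),\lambda_1v_a):a\in[d]\},\qquad B=\{(g(a),\lambda_2v_a):a\in[d]\}$$
have $d$ elements each. Theorem 1 i) gives subsets $A'$ and $B'$, of size at least a constant times $d$, with $|A'+B'|=O((h/d)^3)\,|A'|$. By Theorem 2, some non-empty $A''\subseteq A'$ satisfies
$$|A''+p\cdot B'|=O\big((h/d)^{3p}\big)\,|A''|.$$

The elements of $A''$ have distinct $V$-coordinates, and $p\cdot B'\subseteq H\times\{0\}$. The left-hand side therefore equals $|A''|\,|p\cdot B'|$, which is at least $|A''|\,|B'|/p$. Hence $d^{1+1/(3p)}=O(h)$. But $d^{1+1/(3p)}\ge n^{1+1/(6p+1)}$, which contradicts the definition of $h$ for large $n$. □

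### A.5 Proof of Proposition 6

In the first two parts, $x$ and $y$ are independent and uniform on $[d]^s$. For large $n$, conditioning on $x,y\in\Omega$ multiplies probabilities by at most 2.

*First part (choice of a scale).* For a map $\chi$ from $[d]$ to a finite abelian group, put
$$c_t(\chi)=\mathrm{cp}\big(\chi(x_1)+\dots+\chi(x_t)\big).$$
By (1), this is non-increasing in $t$. Let $\tilde g(a)=(g(a),v_a)$. The product $c_t(g)c_t(\tilde g)$ lies between $n^{-5}$ and 1. Along the sequence $t=2m,2mQ,\dots,2mQ^M$, it must therefore decrease by a factor at most $n^{5/M}\le L$ at some step. We obtain $i\ge2m$ and $j=Qi\le s$ such that
$$c_i(g)\le L\,c_j(g),\qquad c_i(\tilde g)\le L\,c_j(\tilde g). \tag{A.2}$$
Note that $j\ge3i\ge6m$. Put
$$\varphi(x)=g(x_1)+\dots+g(x_j),\qquad c=c_j(g)\ge n^{-2},\qquad Z_\lambda=(\varphi(x),v_\lambda(x)).$$
Clearly $\mathrm{cp}(Z_\lambda)\le c$ for every $\lambda$.

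*Second part (conflicts account for few equal sums).* Let $t=|\operatorname{supp}\lambda|$ and suppose that $v_\lambda(x)=v_\lambda(y)$. If some input occurs exactly once among the $2t$ entries involved, then $[x]\cup[y]$ is dependent. Otherwise these entries take at most $t$ distinct values. By Lemma 2 i),
$$\mathrm{cp}(v_\lambda(x))=O(n^{-1}+d^{-t}). \tag{A.3}$$
In particular, $\mathrm{cp}(v_{x_1}+\dots+v_{x_i})=O(1/n)$.

The Cauchy–Schwarz inequality on the cosets of $H[p]$ gives $c_i(pg)\le|H[p]|\,c_i(g)\le n^{1-\eta}c_i(g)$. By (A.2) we also have $c_i(\tilde g)\le Lc_{2i}(\tilde g)$. Lemma 4 thus yields
$$c_i(\tilde g)=O\big(L^{C_0}n^{-\eta}c_i(g)\big). \tag{A.4}$$

Now let $|\operatorname{supp}\lambda|\ge m/2$. Some element of $\mathbb F$ occurs at least $i$ times among $\lambda_1,\dots,\lambda_j$.

- If this element is non-zero, keep only $i$ of the corresponding summands of $Z_\lambda$. Multiplication by it is an automorphism of $V$, so (1) gives $\mathrm{cp}(Z_\lambda)\le c_i(\tilde g)$.
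- If it is zero, condition on the entries of $x$ and $y$ outside these $i$ positions. They determine whether $v_\lambda(x)=v_\lambda(y)$. By (1), the conditional probability that $\varphi(x)=\varphi(y)$ is at most $c_i(g)$. So (A.3) gives $\mathrm{cp}(Z_\lambda)=O(n^{-1/2}c_i(g))$.

Recall that $\eta\le1/2$ and $(C_0+1)\gamma<\eta/4$. In both cases, (A.2) and (A.4) show that $\mathrm{cp}(Z_\lambda)\le n^{-\eta/2}c$ for large $n$.

By Lemma 2 ii), a conflict gives a relation (6) in which $\lambda$ or $\lambda'$ has at least $m/2$ non-zero entries. For each such pair, (1) gives
$$\mathbb P\big(\varphi(x)=\varphi(y),\ v_\lambda(x)=v_{\lambda'}(y)\big)\le\sqrt{\mathrm{cp}(Z_\lambda)\,\mathrm{cp}(Z_{\lambda'})}\le n^{-\eta/4}c.$$
There are at most $Q^{2s}$ such pairs.

Two tuples of $\Omega$ in the same fibre of $\varphi$ are $g$-adjacent, unless they are in conflict or their first $j$ entries form the same set. The latter event has probability $O(d^{-j})=O(n^{-6})$. Let $\nu$ be the law of $\varphi$ under $P$, and call $z\in H$ *bad* if its fibre is not good. We have shown that
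$$\sum_{z\text{ bad}}\nu(z)^2=O(n^{-\eta/4}c). \tag{A.5}$$

*Third part (the case $c\le n^{\eta/8}/h$).* The fibres with $\nu(z)<1/(4h)$ have total probability at most $1/4$. By (A.5), the other bad fibres have total probability $O(hn^{-\eta/4}c)=o(1)$. So $g$ is $(1/2,4h)$-exposed.

*Fourth part (the case $c>n^{\eta/8}/h$).* Let $\mu$ be the law of $\varphi$ on $[d]^s$, and let $\mu'$ be the part of $\mu$ coming from tuples with a repeated entry. After conditioning on one equality $x_l=x_{l'}$, at least $j-2$ independent summands remain. By (1), the $\ell^2$ norm of $\mu'$ satisfies
$$\|\mu'\|\le s^2d^{-1}c_{j-2}(g)^{1/2}.$$

By Parseval's identity, $c_t(g)$ is the mean of $|\mathbb E\,\xi(g(x_1))|^{2t}$ over the characters $\xi$ of $H$. Hölder's inequality then gives
$$c_{j-2}(g)\le c^{1-2/j}\le n^{4/j}c\le dc.$$
Hence $\|\mu'\|=o(\sqrt c)$. Since $\nu\ge\mu-\mu'\ge0$, we get $\|\nu\|^2\ge(1-o(1))c$.

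On the other hand, $\varphi$ is the sum of two independent sums of at least $i$ terms each. By (1) and (A.2),
$$\nu(z)\le2\mu(z)\le2c_i(g)\le2Lc\qquad\text{for all }z.$$

The values with $\nu(z)<c/4$ contribute at most $c/4$ to $\|\nu\|^2$. The bad values contribute $o(c)$ by (A.5). So the good fibres of probability at least $c/4$ contribute at least $c/2$, and their total probability is at least $1/(4L)$. Since $c/4>n^{\eta/8}/(4h)$, the labelling is $(1/(4L),4hn^{-\eta/8})$-exposed. □

## References

[1] M. Axenovich, Y. Caro, and R. Yuster. Sum-distinguishing number of sparse hypergraphs. arXiv:2102.02487, 2021.

[2] F. Bartel, L. Kämmerer, K. Pozharska, M. Schäfer, and T. Ullrich. Exact discretization, tight frames and recovery via D-optimal designs. arXiv:2412.02489, 2024.

[3] B. Bollobás and O. Pikhurko. Integer sets with prescribed pairwise differences being distinct. *European Journal of Combinatorics*, 26:607–616, 2005.

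[4] J. Bourgain and A. Gamburd. Uniform expansion bounds for Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$. *Annals of Mathematics*, 167:625–642, 2008.

[5] G. Byrenheid, L. Kämmerer, T. Ullrich, and T. Volkmer. Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness. arXiv:1510.08336, 2015.

[6] R. I. Cukier, H. B. Levine, and K. E. Shuler. Nonlinear sensitivity analysis of multiparameter model systems. *Journal of Computational Physics*, 26:1–42, 1978.

[7] B. Green, F. Manners, and T. Tao. Sumsets and entropy revisited. arXiv:2306.13403, 2023.

[8] A. S. Hedayat, N. J. A. Sloane, and J. Stufken. *Orthogonal Arrays: Theory and Applications.* Springer, New York, 1999.

[9] L. Kämmerer. Constructing spatial discretizations for sparse multivariate trigonometric polynomials that allow for a fast discrete Fourier transform. arXiv:1703.07230, 2017.

[10] L. Kämmerer, S. Kunis, and D. Potts. Interpolation lattices for hyperbolic cross trigonometric polynomials. *Journal of Complexity*, 28:76–92, 2012.

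[11] F. Y. Kuo, G. Migliorati, F. Nobile, and D. Nuyens. Function integration, reconstruction and approximation using rank-1 lattices. arXiv:1908.01178, 2019.

[12] E. Riccomagno, R. Schwabe, and H. P. Wynn. Lattice-based D-optimum design for Fourier regression. *The Annals of Statistics*, 25:2313–2327, 1997.

[13] S. K. Stein. A symmetric star body that tiles but not as a lattice. *Proceedings of the American Mathematical Society*, 36:543–548, 1972.

[14] T. Tao and V. Vu. *Additive Combinatorics.* Cambridge University Press, 2006.

[15] S. Tarantola, D. Gatelli, and T. A. Mara. Random balance designs for the estimation of first order global sensitivity indices. *Reliability Engineering and System Safety*, 91:717–727, 2006.

[16] J.-Y. Tissot and C. Prieur. Variance-based sensitivity analysis using harmonic analysis. Preprint, 2012.
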